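# Strong convergence and dimension dependence of the efficient multivariate Robbins–Monro procedure

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xiong and Xu (2018) proposed a Robbins–Monro procedure that estimates $p$ marginal quantiles jointly from binary responses. Their main theorem asserts convergence in probability. We prove almost sure convergence for every positive definite prior covariance. We then assume conditionally independent responses, smooth response curves with known slopes, and quantile levels and slopes in fixed compact ranges. For normal priors with bounded covariance eigenvalues, we give a finite sample bound showing that the procedure attains an information bound. The number of runs needed in the worst case is $\exp\{\Theta(\sqrt p)\}$, even if the probit working model is correct. Finally, we give a safeguarded procedure whose total mean square error attains the bound as soon as $n/\log^2(np)\to\infty$. This holds for all normal priors whose largest variance is bounded away from zero and infinity.

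**KEYWORDS** Binary response; dimension dependence; information bound; quantile estimation; Robbins–Monro procedure; sequential design

## 1. Introduction

Suppose that a stimulus $x$ produces a binary response whose success probability increases with $x$, and that we seek the level $\theta$ at which this probability is $\alpha$. The method of Robbins and Monro (1951) observes $y_n$ at $x_n$ and moves to
$$x_{n+1}=x_n-a_n(y_n-\alpha).\tag{1}$$
Almost sure convergence and asymptotic normality of such recursions are classical, also in several dimensions (Blum, 1954; Fabian, 1968). For extreme $\alpha$, Joseph (2004) replaced $\alpha$ by a sequence $b_n$ and derived $a_n$ and $b_n$ from a prior on $\theta$. Wang, Tian, and Wu (2015) gave a skewed version.

Xiong and Xu (2018) extended Joseph's construction to $p$ parallel experiments through
$$\mathbf x_{n+1}=\mathbf x_n-A_n(\mathbf y_n-\mathbf b_n),\tag{2}$$
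where $A_n$ and $\mathbf b_n$ are computed from a prior covariance $\Sigma_1$. Their main result (Theorem 2.4 there) is that $\mathbf x_n\to\boldsymbol\theta$ in probability. It gives no rate, and efficiency is examined by simulation for $p=2$. The proof appeals to an unspecified choice of $\Sigma_1$. It also uses a global linear lower bound on the response curves, which a bounded function cannot satisfy. We do not rely on it.

More is known about related recursions. Bercu, Godichon, and Portier (2020) proved convergence and asymptotic normality of a stochastic Newton method for logistic regression. For a similar method, de Vilmarest and Wintenberger (2021) bounded from above the time needed to reach a local phase. Li, Shao, Zhang, and Zhao (2026) constructed an efficient two-step recursion for probit regression in fixed dimension, with covariance remainder $\mathrm O(n^{-3/2}\log n)$ under excitation and moment conditions. Kipnis and Duchi (2022) found the optimal asymptotic risk for a scalar location estimated from adaptive binary observations. These results do not cover (2), and we know of no earlier determination of its dependence on $p$.

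In this paper, we strengthen the convergence theorem and determine, up to constants in the exponent, how many runs (2) needs to become efficient. Under the regularity conditions of Section 2 and a normal prior, $e^{C\sqrt p}$ runs always suffice and $e^{c\sqrt p}$ runs may not.

Section 2 states these results and then gives a safeguarded procedure that removes the exponential cost. Section 3 works out two examples. The proofs are in the Appendices.

## 2. Main results

We begin with the model. Let $\mathbf x_1$ be given, let $\mathbf z_n=\mathbf x_n-\boldsymbol\theta$, and let $\mathcal F_n$ be generated by $\boldsymbol\theta,\mathbf y_1,\dots,\mathbf y_{n-1}$. A run at $\mathbf x_n$ yields $\mathbf y_n\in\{0,1\}^p$ with
$$\mathrm E(\mathbf y_n\mid\mathcal F_n)=\mathbf m(\mathbf z_n)=(M_1(z_{1n}),\dots,M_p(z_{pn}))^\top .$$
Each $M_j$ is a distribution function whose unique $\alpha_j$-quantile is zero, that is,
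$$M_j(-t)<\alpha_j<M_j(t)\quad\text{for all }t>0.\tag{3}$$
Write $\boldsymbol\xi_n=\mathbf y_n-\mathbf m(\mathbf z_n)$.

The coefficients of (2) come from working curves $G_j(z)=\Phi(q_j+\beta_jz)$, where $q_j=\Phi^{-1}(\alpha_j)$ and $\beta_j>0$. Given $\Sigma_n=(\sigma_{jk,n})$, let $\mathbf Z_n\sim N(\mathbf 0,\Sigma_n)$ and $g_{jn}=G_j(Z_{jn})$. Put
$$\mathbf b_n=\mathrm E\mathbf g_n,\quad D_n=\operatorname{diag}\{\mathrm E\dot G_j(Z_{jn})\},\quad U_n=\operatorname{diag}[\mathrm E\{g_{jn}(1-g_{jn})\}],\quad V_n=U_n+\operatorname{cov}(\mathbf g_n),\tag{4}$$
$$A_n=\Sigma_nD_nV_n^{-1},\qquad \Sigma_{n+1}=\Sigma_n-\Sigma_nD_nV_n^{-1}D_n\Sigma_n.\tag{5}$$
Stein's identity gives $\mathrm E(\mathbf Z_n\mathbf g_n^\top)=\Sigma_nD_n$, so these are exactly the coefficients (14)–(15) of Xiong and Xu (2018). Replacing $\Sigma_1$ by its diagonal gives $p$ copies of Joseph's procedure, which we call the *separate procedure*.

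Below, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the positive semidefinite order.

The first theorem needs no smoothness, no relation between $\beta_j$ and $M_j$, and no independence among the responses of one run.

**Theorem 2.1:** *Suppose that (3) holds and $\Sigma_1$ is positive definite. Then procedure (2) with coefficients (4)–(5) satisfies $\mathbf z_n\to\mathbf 0$ almost surely, for any fixed or random $\boldsymbol\theta$. Moreover, $\mathrm E|\mathbf z_n|^r\to0$ for every $r>0$ with $\mathrm E|\mathbf z_1|^r<\infty$.*

Positive definiteness cannot be dropped, because (5) keeps $\mathbf x_n-\mathbf x_1$ in the column space of $\Sigma_1$.

To study efficiency, let $d_j=\beta_j\phi(q_j)$ and define
$$D=\operatorname{diag}(d_j),\quad H=\operatorname{diag}\Big\{\frac{d_j}{\alpha_j(1-\alpha_j)}\Big\},\quad J=HD=\operatorname{diag}(J_j),\quad \Gamma_n=(\Sigma_1^{-1}+nJ)^{-1}.\tag{6}$$
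We use three conditions involving a constant $K$.

- **(C1)** $\Sigma_1$ is positive definite, $K^{-1}\le\alpha_j\le1-K^{-1}$ and $K^{-1}\le\beta_j\le K$ for all $j$.
- **(C2)** $\|\Sigma_1\|\le K$.
- **(C3)** The components of $\mathbf y_n$ are independent given $\mathcal F_n$, and $|M_j(z)-\alpha_j-d_jz|\le Kz^2$ for all $j$ and $z$.

The independence and the slope matching $d_j=\dot M_j(0)$ in (C3) are part of the setting of Xiong and Xu. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$. In particular, they do not depend on $p$ or on the smallest eigenvalue of $\Sigma_1$.

**Theorem 2.2:** *Suppose that (C1)–(C3) hold. Then procedure (2) with coefficients (4)–(5) has the following properties for all $n,p\ge1$.*

*(i) For every fixed $\boldsymbol\theta$,*
$$\mathbf z_{n+1}=\Gamma_n\Big(\Sigma_1^{-1}\mathbf z_1-H\sum_{s=1}^n\boldsymbol\xi_s+\boldsymbol\Delta_n\Big),\qquad (\mathrm E|\boldsymbol\Delta_n|^2)^{1/2}\le e^{C(\sqrt p+|\Sigma_1^{-1/2}\mathbf z_1|)}\log(en).\tag{7}$$
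*In particular, in any fixed problem, $\sqrt n\,\mathbf z_n\to N(\mathbf 0,J^{-1})$ in distribution.*

*(ii) If $\boldsymbol\theta\sim N(\mathbf x_1,\Sigma_1)$, then*
$$\big\|\Gamma_n^{-1/2}\,\mathrm E(\mathbf z_{n+1}\mathbf z_{n+1}^\top)\,\Gamma_n^{-1/2}-I\big\|\le e^{C\sqrt p}\,\frac{\log(en)}{\sqrt n}.\tag{8}$$

To see that $\Gamma_n$ is the right benchmark, consider the curves
$$M_j^*(z)=\sin^2\big[\arcsin\sqrt{\alpha_j}+z\sqrt{J_j}/2\big]_0^{\pi/2},\tag{9}$$
where the brackets denote truncation to $[0,\pi/2]$. They satisfy the inequality in (C3) when $K\ge\|J\|/4$. The next statement is an application of the van Trees inequality (Gill & Levit, 1995), which Kipnis and Duchi (2022) used in the same way for a scalar location.

**Proposition 2.1:** *Let $\boldsymbol\theta\sim N(\mathbf x_1,\Sigma_1)$ with $\Sigma_1$ positive definite, and let the responses be conditionally independent with curves (9). For every sequential design with $n$ runs and every estimator $\hat{\boldsymbol\theta}$, we have $\mathrm E\{(\hat{\boldsymbol\theta}-\boldsymbol\theta)(\hat{\boldsymbol\theta}-\boldsymbol\theta)^\top\}\succeq\Gamma_n$.*

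Thus (2) is efficient after $e^{C\sqrt p}$ runs. We next show that this exponential requirement belongs to the procedure itself. Let $k=p-1$. Give the first $k$ experiments a common triple $(M,\alpha,\beta)$. Give the last one $\alpha_p=1/2$, $\beta_p=1$ and any response curve. Take
$$\Sigma_1=\begin{pmatrix}\tau I_k&\eta k^{-1/2}\mathbf 1_k\\ \eta k^{-1/2}\mathbf 1_k^\top&h\end{pmatrix}.\tag{10}$$
For every $p$, each eigenvalue of this matrix is within $\eta$ of $\tau$ or $h$.

**Theorem 2.3:** *Suppose that $M$ is Lipschitz, and that the univariate procedure for $(M,\alpha,\beta)$ with prior variance $\tau$ and $z_1\sim N(0,\tau)$ has $\mathrm Ez_s\ne0$ for some $s$. Let the responses be conditionally independent, and let $\boldsymbol\theta\sim N(\mathbf x_1,\Sigma_1)$ with $\Sigma_1$ in (10). Then, for every $h$ outside a discrete subset of $(0,\infty)$ and every sufficiently small $\eta>0$, there are $N$ and $c_0>0$, not depending on $p$, such that procedure (2) with coefficients (4)–(5) satisfies*
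$$\mathrm P\big(|z_{pn}|\ge c_0\sqrt p\ \text{ for all }N<n\le e^{c_0\sqrt p}\big)\to1\quad\text{as }p\to\infty.\tag{11}$$

The mechanism is as follows. Each of the first $k$ searches is slightly biased, and the matrices $A_n$ pass these biases to the last coordinate with weights of order $k^{-1/2}$. That coordinate is thrown a distance of order $\sqrt p$, while its own responses can move it back by only $\mathrm O(\log n)$. Slow recovery of (1) from an overshoot is well known (see Toulis, Horel, & Airoldi, 2021). Here the overshoot is caused by the pooling.

Section 3.1 verifies the bias assumption in a model where the probit curves, the slopes and the prior are all correctly specified. This leads to matching bounds.

**Corollary 2.1:** *Let $n_*(p)$ be the least integer such that $\mathrm E|\mathbf z_{n+1}|^2\le2\operatorname{tr}\Gamma_n$ for all $n\ge n_*(p)$, in every $p$-dimensional problem satisfying (C1)–(C3) with $\boldsymbol\theta\sim N(\mathbf x_1,\Sigma_1)$. If $K$ exceeds an absolute constant, then for all large $p$,*
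$$e^{c\sqrt p}\le n_*(p)\le e^{C\sqrt p}.$$

This suggests locating each quantile roughly before any pooling. For a budget of $n\ge3$ runs, put
$$\ell=\log(np),\qquad\delta=(\ell^2/n)^{1/8},\qquad L=\lceil\ell\rceil.$$
Split the runs into batches of sizes $n_0=\lceil\delta n\rceil$, $n_i=\lceil n\delta^{L-i}\rceil$ for $1\le i<L$, and $n_L=n-\sum_{i=0}^{L-1}n_i$. The *safeguarded procedure* has two stages.

(i) Starting at $\mathbf x_1$, make $n_0$ runs of $\mathbf x_{s+1}=\mathbf x_s-(\delta^3/\ell)(\mathbf y_s-\boldsymbol\alpha)$. Call the result $\mathbf u_1$, and let $\Pi$ be the projection onto the box $\{\mathbf x:|\mathbf x-\mathbf u_1|_\infty\le\delta\}$.

(ii) For $i=1,\dots,L$, make $n_i$ runs at $\mathbf u_i$, with average response $\bar{\mathbf y}_i$, and set
$$\mathbf u_{i+1}=\Pi\Big[\Gamma_{n_i}\big\{\Sigma_1^{-1}\mathbf x_1+n_iJ\mathbf u_i-n_iH(\bar{\mathbf y}_i-\boldsymbol\alpha)\big\}\Big].\tag{12}$$
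The estimator is $\hat{\boldsymbol\theta}=\mathbf u_{L+1}$.

Localisation followed by a Newton correction is the familiar one-step idea, used for binary data by Kipnis and Duchi (2022) and Li et al. (2026). The projection and the repeated corrections make the following bound uniform in $p$ and $\Sigma_1$.

**Theorem 2.4:** *Suppose that (C1) and (C3) hold, $\boldsymbol\theta\sim N(\mathbf x_1,\Sigma_1)$ and $K^{-1}\le\max_j\sigma_{jj,1}\le K$. If $n\ge3$ and $n\ge C\log^2(np)$, the safeguarded procedure is well defined and*
$$\mathrm E|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2\le\Big[1+C\Big\{\frac{\log^2(np)}n\Big\}^{1/16}\Big]\operatorname{tr}\Gamma_n.\tag{13}$$

Three comments delimit these results. (i) Theorem 2.4 does not need (C2), so it covers priors with strong common factors. (ii) The efficiency statements assume known slopes, whereas Theorem 2.1 does not. (iii) Neither the constants nor the exponent $1/16$ have been optimised, and we make no claim that the safeguard helps in small experiments.

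## 3. Examples

### 3.1. A correctly specified probit model

Take $p=1$, $\alpha=0.1$, $q=\Phi^{-1}(\alpha)$, $M(z)=G(z)=\Phi(q+z)$ and $z_1\sim N(0,\tau)$. We show that $\mathrm Ez_3\ne0$ for all small $\tau$, as Theorem 2.3 requires.

The normal approximation is exact at the first step. Hence $z_2$ has the same mean and variance as $Z_2$. Write $A_1=\tau a$, so that $a\to\phi(q)/\{\alpha(1-\alpha)\}$ as $\tau\to0$. Direct integration gives $\log\mathrm Ee^{tz_2}=\tau t^2/2+\chi_\tau(\tau t)$, where
$$\chi_\tau(u)=ab_1u+\log\Big\{1-(1-e^{-au})\,\Phi\Big(\frac{q+u}{\sqrt{1+\tau}}\Big)\Big\}.$$
The cumulant of order $r\ge3$ is therefore $\tau^r\chi_\tau^{(r)}(0)=\mathrm O(\tau^r)$. Expanding the logarithm gives
$$\chi_0^{(3)}(0)=\frac{\phi(q)^2}{\alpha(1-\alpha)}\Big\{3q+\frac{2\phi(q)(1-2\alpha)}{\alpha(1-\alpha)}\Big\}.$$
The moments of $z_2$ and $Z_2$ of orders four to seven differ by $\mathrm O(\tau^4)$, and both eighth moments are $\mathrm O(\tau^4)$. Taylor expansion of $G$ now yields
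$$\mathrm EG(z_2)-b_2=\tfrac16(q^2-1)\phi(q)\chi_0^{(3)}(0)\,\tau^3+\mathrm O(\tau^4).$$
Here $q^2-1\approx0.64$, and the expression in braces in $\chi_0^{(3)}(0)$ is approximately $-0.72$. Thus $\mathrm Ez_3=-A_2\{\mathrm EG(z_2)-b_2\}\ne0$ for small $\tau$.

### 3.2. Comparison with separate estimation

Assume (C1), (C3) and a normal prior with variances at most $K$. Applying (8) to each coordinate shows that the separate procedure has total mean square error
$$\{1+\mathrm O(n^{-1/2}\log(en))\}\sum_{j=1}^p(\sigma_{jj,1}^{-1}+nJ_j)^{-1},$$
uniformly in $p$. Two comparisons follow.

(i) Take the prior (10) as in Theorem 2.3, with the curves of Section 3.1 and $M_p=\Phi$. The separate procedure has risk $\mathrm O(p/n)$. The joint procedure has risk at least $c_0^2p/2$ for large $p$ and $N<n\le e^{c_0\sqrt p}$. Using the true prior correlation through (2) can therefore inflate the risk by a factor exponential in $\sqrt p$.

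(ii) Take $J=J_1I$ and $\Sigma_1=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top$ with $0\le\varrho<1$. Then
$$\operatorname{tr}\Gamma_n=\frac1{\{1+(p-1)\varrho\}^{-1}+nJ_1}+\frac{p-1}{(1-\varrho)^{-1}+nJ_1}.$$
Let $n,p\to\infty$ with $\log^2p=\mathrm o(n)$ and $nJ_1(1-\varrho)\to t<\infty$. By Theorem 2.4, the ratio of the safeguarded risk to the separate risk is at most $t/(1+t)+\mathrm o(1)$. Strong correlation thus gives a first order gain, even when $p$ is far larger than $n$.

## Appendices

### Appendix 1. Proof of Theorem 2.1

Any fixed problem satisfies (C1) and (C2) for some $K$. We keep the constants free of $p$ for later use. Step (i) uses the information form of the Kalman filter (Anderson & Moore, 1979). The quadratic form in step (ii) is standard for such recursions; see de Vilmarest and Wintenberger (2021).

(i) *The coefficients.* Put $P_n=\Sigma_n^{-1}$, $R_n=V_n-D_n\Sigma_nD_n$ and $H_n=D_nR_n^{-1}$. By Stein's identity,
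$$R_n=U_n+\operatorname{cov}(\mathbf g_n-D_n\mathbf Z_n).$$
Suppose that $\Sigma_n$ is positive definite and $\|\Sigma_n\|\le K$. Then the diagonal matrices $U_n$ and $D_n$ lie between $cI$ and $CI$. Apply the Gaussian Poincaré inequality, $\operatorname{var}f(\mathbf Z_n)\le\|\Sigma_n\|\,\mathrm E|\nabla f(\mathbf Z_n)|^2$, to linear combinations of the entries of $\mathbf g_n-D_n\mathbf Z_n$. This gives $0\preceq R_n-U_n\preceq C\|\Sigma_n\|I$.

Since $V_n=R_n+D_n\Sigma_nD_n$, the matrix inversion lemma turns (5) into
$$P_{n+1}=P_n+H_nD_n,\qquad A_n=\Sigma_{n+1}H_n,\tag{A1}$$
where $H_nD_n=D_nR_n^{-1}D_n\succeq cI$. By induction, these facts hold for all $n$, and $P_n\succeq cnI$.

The $j$th entries of $\mathbf b_n$, $D_n$ and $U_n$ are expectations of functions of $Z_{jn}$ with bounded second derivatives. They differ from the values of those functions at zero by at most $C\sigma_{jj,n}$. Consequently,
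$$\|\Sigma_n\|+\|D_n-D\|+\|H_n-H\|+|\mathbf b_n-\boldsymbol\alpha|_\infty\le\frac Cn,\qquad\|P_{n+1}-\Gamma_n^{-1}\|\le C\log(en).\tag{A2}$$

(ii) *A pathwise inequality.* Let $L_n=\mathbf z_n^\top P_n\mathbf z_n/n$, so that $|\mathbf z_n|^2\le CL_n$. Let $\psi(\mathbf z)=\mathbf z^\top H\{\mathbf m(\mathbf z)-\boldsymbol\alpha\}$, which is nonnegative by (3). By (A1),
$$(n+1)L_{n+1}=nL_n+\mathbf z_n^\top H_nD_n\mathbf z_n-2\mathbf z_n^\top H_n(\mathbf y_n-\mathbf b_n)+|\Sigma_{n+1}^{1/2}H_n(\mathbf y_n-\mathbf b_n)|^2.$$
Using (A2) and $2\sqrt p\,|\mathbf z_n|\le p+|\mathbf z_n|^2$, we get
$$(n+1)(L_{n+1}-L_n)\le-(L_n-\mathbf z_n^\top J\mathbf z_n)-2\psi(\mathbf z_n)-2\mathbf z_n^\top H_n\boldsymbol\xi_n+C(L_n+p)/n.$$
Also by (A2), $P_n\succeq nJ-C\log(en)I$. We may therefore replace $L_n-\mathbf z_n^\top J\mathbf z_n$ by its positive part, at a cost of $CL_n\log(en)/n$.

Define the nondecreasing function
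$$\omega(t)=\min\big[t/2,\ \inf\{2\psi(\mathbf z):\mathbf z^\top J\mathbf z\ge t/2\}\big].$$
By (3) and monotonicity of the $M_j$, it is positive for $t>0$. Separating the cases $\mathbf z_n^\top J\mathbf z_n<L_n/2$ and $\mathbf z_n^\top J\mathbf z_n\ge L_n/2$ gives
$$L_{n+1}\le(1+\kappa_n)L_n-\frac{\omega(L_n)+2\mathbf z_n^\top H_n\boldsymbol\xi_n}{n+1}+\frac{Cp}{n^2},\qquad\kappa_n=\frac{C\log(en)}{n^2}.$$

Put $\pi_n=\prod_{s<n}(1+\kappa_s)^{-1}\in[c,1]$ and
$$\rho_n=(\pi_nL_n+C_1pn^{-1/2})^{1/2},\qquad\mathbf w_n=-\frac{\pi_{n+1}H_n^\top\mathbf z_n}{(n+1)\rho_n}.$$
Then $|\mathbf z_n|\le C\rho_n$, and $\mathbf w_n$ is $\mathcal F_n$-measurable with $|\mathbf w_n|\le C/n$. Since $n^{-1/2}-(n+1)^{-1/2}\ge n^{-3/2}/4$, we can choose $C_1=C_1(K)$ so that half the decrease of $C_1pn^{-1/2}$ absorbs $Cp/n^2$. The inequality $\rho_{n+1}\le\rho_n+(\rho_{n+1}^2-\rho_n^2)/(2\rho_n)$ then yields
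$$\rho_{n+1}\le\rho_n-\frac c{n\rho_n}\{\omega(L_n)+C_1pn^{-1/2}\}+\mathbf w_n^\top\boldsymbol\xi_n.\tag{A3}$$

(iii) *Convergence.* Let $v=p$ in general, and let $v=1$ when the responses are conditionally independent. Hoeffding's lemma gives
$$\mathrm E(e^{\lambda\mathbf w_n^\top\boldsymbol\xi_n}\mid\mathcal F_n)\le e^{Cv\lambda^2/n^2}.$$
Hence the martingale series $T_n=\sum_{s\ge n}\mathbf w_s^\top\boldsymbol\xi_s$ converges almost surely, and $\mathrm P(|T_n|>t\mid\boldsymbol\theta)\le2e^{-cnt^2/v}$. By a union bound, $X=\sup_nn^{1/4}|T_n|$ satisfies
$$\mathrm P(X>t\mid\boldsymbol\theta)\le Ce^{-ct^2/v}.\tag{A4}$$

By (A3), $\rho_n+T_n$ is nonincreasing, and it is at least $-X$. Since $T_n\to0$, the sequence $\rho_n$ converges and $\sum_n\omega(L_n)/(n\rho_n)<\infty$. A positive limit would keep $L_n$ away from zero and make this series diverge. Thus $\rho_n\to0$ and $\mathbf z_n\to\mathbf 0$ almost surely.

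Finally, $|\mathbf z_n|\le C(\rho_1+2X)$ and $\rho_1\le|\Sigma_1^{-1/2}\mathbf z_1|+C\sqrt p$. Dominated convergence gives the convergence of moments. ∎

### Appendix 2. Proof of Theorem 2.2

Fix $\boldsymbol\theta$ until step (iv). Write $B=\exp(\sqrt p+|\Sigma_1^{-1/2}\mathbf z_1|)\ge e$ and $\|\mathbf Y\|_r=(\mathrm E|\mathbf Y|^r)^{1/r}$. Constants $C_r$ depend on $K$ and $r$.

(i) *A polynomial rate.* Monotonicity and (C3) imply
$$c\min(|z|,1)\le|M_j(z)-\alpha_j|\le C|z|.\tag{A5}$$
Hence $\psi(\mathbf z)\ge c\sum_jz_j^2/\max(1,|z_j|)\ge c\min(|\mathbf z|^2,|\mathbf z|)$, and so $\omega(t)\ge c\min(t,\sqrt t)$. One of $L_n$ and $C_1pn^{-1/2}$ is at least $\rho_n^2/2$. Thus (A3) becomes
$$\rho_{n+1}\le\rho_n-\frac cn\min(\rho_n,1)+\mathbf w_n^\top\boldsymbol\xi_n.$$

Let $\hat\rho_n=\rho_n+T_n+Xn^{-1/4}$, which lies in $[\rho_n,\rho_n+2Xn^{-1/4}]$. Since $n^{-1/4}-(n+1)^{-1/4}\ge n^{-5/4}/8$, there is $\gamma=\gamma(K)\in(0,1/16]$ such that
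$$\hat\rho_{n+1}\le\hat\rho_n-\frac\gamma n\min(\hat\rho_n,1).$$
The function $\Psi(t)=t+\log t$ is concave, and $\Psi'(t)\min(t,1)\ge1$. Therefore $\Psi(\hat\rho_{n+1})\le\Psi(\hat\rho_n)-\gamma/n$. Summing gives
$$|\mathbf z_n|\le C\hat\rho_n\le Ce^{2\rho_1+4X}n^{-\gamma}.$$
By (A4) with $v=1$,
$$\|\mathbf z_n\|_r\le B^{C_r}n^{-\gamma}\quad\text{for all }r\ge2\text{ and }n\ge1.\tag{A6}$$

(ii) *Raising the exponent.* Let $\boldsymbol\epsilon_s=\mathbf m(\mathbf z_s)-\mathbf b_s-D_s\mathbf z_s$. By (C3) and (A2),
$$|\boldsymbol\epsilon_s|\le C(|\mathbf z_s|^2+\sqrt p/s).$$
By (A1), $P_{s+1}\mathbf z_{s+1}=P_s\mathbf z_s-H_s(\boldsymbol\xi_s+\boldsymbol\epsilon_s)$. We sum this identity, as Li et al. (2026) do for their recursion, to obtain
$$P_{n+1}\mathbf z_{n+1}=\Sigma_1^{-1}\mathbf z_1-\sum_{s=1}^nH_s\boldsymbol\xi_s-\sum_{s=1}^nH_s\boldsymbol\epsilon_s.\tag{A7}$$

Since $\Sigma_{n+1}\preceq\Sigma_1$, we have $|\Sigma_{n+1}\Sigma_1^{-1}\mathbf z_1|\le Cn^{-1/2}|\Sigma_1^{-1/2}\mathbf z_1|$. By Hoeffding's lemma, each coordinate of the first sum is sub-Gaussian with variance proxy $Cn$. That sum therefore has $L^r$ norm at most $C_r\sqrt{np}$. If (A6) holds with some $\gamma<1/2$, then using it with $2r$ bounds the $L^r$ norm of the second sum by $B^{C_r}n^{1-2\gamma}$.

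Multiplying (A7) by $\Sigma_{n+1}$ shows that (A6) holds with $\min(2\gamma,1/2)$ in place of $\gamma$. After a number of repetitions depending only on $K$, it holds with $\gamma=1/2$.

(iii) *The representation.* By (A7), the identity in (7) holds with
$$\boldsymbol\Delta_n=(\Gamma_n^{-1}-P_{n+1})\mathbf z_{n+1}-\sum_{s=1}^n(H_s-H)\boldsymbol\xi_s-\sum_{s=1}^nH_s\boldsymbol\epsilon_s.$$
The three terms have $L^2$ norms at most $B^Cn^{-1/2}\log(en)$, $C\sqrt p$ and $B^C\log(en)$. This proves (7).

In a fixed problem, the martingale differences $H\boldsymbol\xi_s$ are bounded. By Theorem 2.1, their conditional covariances tend to $J$ almost surely. The martingale central limit theorem and $n\Gamma_n\to J^{-1}$ give the normal limit.

(iv) *The normal prior.* Now $\Sigma_1^{-1/2}\mathbf z_1$ is standard normal. Gaussian concentration gives $\mathrm E\exp(\lambda|\Sigma_1^{-1/2}\mathbf z_1|)\le\exp(\lambda\sqrt p+\lambda^2/2)$ for $\lambda>0$. Hence each fixed power of $B$ has expectation at most $e^{C\sqrt p}$.

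Let $\boldsymbol\zeta_n=\Sigma_1^{-1}\mathbf z_1-H\sum_{s\le n}\boldsymbol\xi_s$. By orthogonality of martingale differences,
$$\mathrm E(\boldsymbol\zeta_n\boldsymbol\zeta_n^\top)=\Sigma_1^{-1}+\sum_{s=1}^nH\,\mathrm E\operatorname{diag}[M_j(z_{js})\{1-M_j(z_{js})\}]\,H.$$
By (A5) and step (ii), this differs from $\Gamma_n^{-1}$ in norm by at most $C\sum_{s\le n}\mathrm E|\mathbf z_s|\le e^{C\sqrt p}\sqrt n$. Since $\|\Gamma_n\|\le C/n$,
$$\|\Gamma_n^{1/2}\mathrm E(\boldsymbol\zeta_n\boldsymbol\zeta_n^\top)\Gamma_n^{1/2}-I\|\le\frac{e^{C\sqrt p}}{\sqrt n},\qquad\|\Gamma_n^{1/2}\boldsymbol\Delta_n\|_2\le\frac{e^{C\sqrt p}\log(en)}{\sqrt n}.$$
Finally, $\Gamma_n^{-1/2}\mathbf z_{n+1}=\Gamma_n^{1/2}(\boldsymbol\zeta_n+\boldsymbol\Delta_n)$. The Cauchy–Schwarz inequality and the boundedness of $n^{-1/2}\log(en)$ give (8). ∎

### Appendix 3. Proof of Proposition 2.1

By conditioning on any auxiliary randomisation, we may assume that the design and the estimator are functions of the responses. Each $M_j^*$ is continuously differentiable, with $(\dot M_j^*)^2=J_jM_j^*(1-M_j^*)$. The joint density $f$ of $\boldsymbol\theta$ and the responses is therefore continuously differentiable in $\boldsymbol\theta$. Since $f\ge0$, its gradient vanishes where $f=0$.

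The score $\mathbf S=\nabla_{\boldsymbol\theta}\log f$ equals $\Sigma_1^{-1}\mathbf z_1$ plus $n$ martingale differences. The $s$th of these has conditionally independent coordinates
$$-\frac{\dot M_j^*(z_{js})\,\xi_{js}}{M_j^*(z_{js})\{1-M_j^*(z_{js})\}},$$
read as zero when the denominator vanishes. Their conditional variances are at most $J_j$. Thus $\mathrm E(\mathbf S\mathbf S^\top)\preceq\Gamma_n^{-1}$.

Integrating by parts for each of the finitely many response sequences gives $\mathrm E\{(\hat{\boldsymbol\theta}-\boldsymbol\theta)\mathbf S^\top\}=I$. Hence, for any vector $\mathbf u$,
$$(\mathbf u^\top\Gamma_n\mathbf u)^2=\big[\mathrm E\{\mathbf u^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta)\,\mathbf S^\top\Gamma_n\mathbf u\}\big]^2\le\mathrm E\big[\{\mathbf u^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta)\}^2\big]\,\mathbf u^\top\Gamma_n\mathbf u.\qquad∎$$

### Appendix 4. Proofs of Theorem 2.3 and Corollary 2.1

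A superscript $0$ refers to the separate procedure started at the same $\mathbf z_1$. Its first $k$ coordinates are independent copies of the univariate procedure. Let $a_s$ be their common gain, and put
$$\nu_s=\mathrm Ez^0_{1,s+1}-\mathrm Ez^0_{1s}=-a_s\{\mathrm EM(z_{1s}^0)-b_{1s}^0\}.$$
By (A1) and (A2), $|\nu_s|\le C/s$. By assumption, some $\nu_s$ is nonzero.

For the last coordinate, (5) gives $\sigma^0_{pp,s+1}=F^s(h)$, where $F^s$ is the $s$th iterate of
$$F(w)=w-\frac2\pi\,\frac{w^2}{1+w}=\kappa w+(1-\kappa)\frac w{1+w},\qquad\kappa=1-\frac2\pi.$$
We will show that the displacement of $z_{pn}$ is governed by
$$f(h)=\sum_{s\ge1}\nu_sF^s(h).$$

(i) *The zeros of $f$ are isolated.* The map $F$ preserves $(0,\infty)$ and the open upper and lower half-planes. It therefore maps $\Omega=\mathbb C\setminus(-\infty,0]$ into itself. The functions $F^s/F^s(1)$ are holomorphic self-maps of $\Omega$ that fix $1$. Since $\Omega$ is conformally a disc, the Schwarz lemma shows that they are uniformly bounded on compact subsets of $\Omega$. Also $F^s(1)\le C/s$ by (A2). Thus, for $m\ge1$,
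$$f_m(w)=\sum_{s\ge0}\nu_{m+s}F^s(w)$$
is holomorphic on $\Omega$, and $f_m(w)=\nu_mw+f_{m+1}(F(w))$.

Let $m$ be the first index with $\nu_m\ne0$. The distinct points $w=-1+\mathrm i$ and $w'=-1+\mathrm i(1-\kappa)/\kappa$ satisfy $F(w)=F(w')=1-2\kappa+\mathrm i$. Hence
$$f_m(w)-f_m(w')=\nu_m(w-w')\ne0.$$
So $f_m$ is nonconstant, and so is $f=f_m\circ F^m$. The zeros of $f$ are therefore isolated.

From now on, fix $h>0$ with $f(h)\ne0$. Let $0<\eta\le\min(h,\tau,1)/2$ and $\varepsilon=\eta^2+k^{-1/2}$. Constants may depend on $(M,\alpha,\beta,\tau,h)$, but not on $p$, $n$ or $\eta$. Dependence on an integer $N$ is shown by a subscript. Matrix remainders are measured in spectral norm.

(ii) *Expansion of the gains.* The matrix $\Sigma_n$ is invariant under permutations of the first $k$ coordinates, and $\|\Sigma_n\|\le C/n$. For distinct $j,l\le k$, it follows that
$$|\sigma_{jp,n}|\le\frac C{n\sqrt k},\qquad|\sigma_{jl,n}|\le\frac C{nk}.$$
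The first bound comes from the norm of the last column. The second holds because $k\sigma_{jl,n}$ is a difference of two eigenvalues of the leading $k\times k$ block.

For any $j\ne l$, the $(j,l)$ entry of $R_n$ is $\operatorname{cov}\{\varphi_j(Z_{jn}),\varphi_l(Z_{ln})\}$, where $\varphi_j(z)=G_j(z)-(D_n)_{jj}z$. With the variances held fixed, its $r$th derivative in $\sigma_{jl,n}$ is $\mathrm E\{\varphi_j^{(r)}(Z_{jn})\varphi_l^{(r)}(Z_{ln})\}$ for $r\ge1$ (Price, 1958). The entry and its first derivative vanish at $\sigma_{jl,n}=0$, and its second derivative is bounded. The entry is thus $\mathrm O(\sigma_{jl,n}^2)$. Bounding the Frobenius norm gives
$$R_n-\operatorname{diag}R_n=\mathrm O(k^{-1/2}n^{-2}).$$

Define the diagonal matrices
$$\tilde H_n=D_n(\operatorname{diag}R_n)^{-1},\qquad\tilde\Sigma_n=\Big\{(\Sigma_1^0)^{-1}+\sum_{s<n}\tilde H_sD_s\Big\}^{-1},\qquad\tilde A_n=\tilde\Sigma_{n+1}\tilde H_n.$$
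In each, the first $k$ diagonal entries are equal. Moreover, $\|\tilde\Sigma_n\|+\|\tilde A_n\|\le C/n$ and $H_n-\tilde H_n=\mathrm O(k^{-1/2}n^{-2})$.

Write (10) as $\Sigma_1=\Sigma_1^0+\eta Q$, where $Q$ has norm one and zero diagonal. By (A1),
$$P_n=\tilde\Sigma_n^{-1}-\frac\eta{h\tau}Q+\mathrm O(\varepsilon).$$
Applying the resolvent identity twice gives, uniformly in $n$,
$$\Sigma_n=\tilde\Sigma_n+\frac\eta{h\tau}\tilde\Sigma_nQ\tilde\Sigma_n+\mathrm O\Big(\frac\varepsilon{n^2}\Big),\qquad A_n=\tilde A_n+\frac\eta{h\tau}\tilde\Sigma_{n+1}Q\tilde A_n+\mathrm O\Big(\frac\varepsilon{n^2}\Big).\tag{A8}$$

In particular, $\operatorname{diag}\Sigma_n=\tilde\Sigma_n+\mathrm O(\varepsilon)$. The $j$th entries of $\tilde H_n$, $D_n$ and $\mathbf b_n$ are Lipschitz functions of $\sigma_{jj,n}$, and the separate procedure uses the same functions. By induction, for $n\le N+1$,
$$\|\tilde\Sigma_n-\Sigma_n^0\|+\|\tilde A_n-A_n^0\|+|\mathbf b_n-\mathbf b_n^0|_\infty\le C_N\varepsilon.\tag{A9}$$

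(iii) *The first $N$ runs.* Couple the two procedures by setting
$$y_{js}=1\{\upsilon_{js}\le M_j(z_{js})\},\qquad y^0_{js}=1\{\upsilon_{js}\le M_j(z^0_{js})\},$$
where the $\upsilon_{js}$ are independent uniform variables, independent of $\boldsymbol\theta$. Let $W_s$, $Y_s$ and $\bar y_s$ be the averages over $j\le k$ of $|z_{js}-z_{js}^0|$, $|y_{js}-y^0_{js}|$ and $y_{js}$, respectively.

Given the past, $Y_s$ has mean at most $CW_s$ and variance at most $1/k$. Thus $Y_s\le CW_s+\mathrm o_P(1)$ as $p\to\infty$. Also $W_1=0$, and (A8) and (A9) give, for $s\le N$,
$$W_{s+1}\le W_s+a_sY_s+C_N(\eta+k^{-1/2}).$$
By induction, $Y_s\le C_N\eta+\mathrm o_P(1)$ for $s\le N$. The law of large numbers for the $y^0_{js}$ now gives
$$|a_s(\bar y_s-b_{1s}^0)+\nu_s|\le C_N\eta+\mathrm o_P(1),\qquad s\le N.\tag{A10}$$

(iv) *The last coordinate.* For $n>N$, insert (A8) into $\mathbf z_n=\mathbf z_1-\sum_{s<n}A_s(\mathbf y_s-\mathbf b_s)$ and take the last coordinate. The diagonal terms contribute $\mathrm O(\log(en))$, and the remainders contribute $\mathrm O(\varepsilon\sqrt k)$. The terms containing $Q$ contribute
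$$-\frac{\eta\sqrt k}{h\tau}\sum_{s<n}(\tilde\Sigma_{s+1})_{pp}(\tilde A_s)_{11}(\bar y_s-b_{1s}).$$
The summands here, and those of $f(h)$, are $\mathrm O(s^{-2})$. Using (A9) and (A10) for $s\le N$, we obtain
$$\Big|\frac{z_{pn}}{\sqrt k}-\frac{\eta f(h)}{h\tau}\Big|\le\frac{C\eta}N+C_N\eta^2+\frac{C\log n}{\sqrt k}+\mathrm o_P(1),$$
where the last term does not depend on $n$.

Choose $N$ large, then $\eta$ small, then $c_0$ small, so that each of the first three terms on the right is at most $\eta|f(h)|/(5h\tau)$ for $n\le e^{c_0\sqrt p}$. After decreasing $c_0$ if necessary, (11) follows. ∎

For Corollary 2.1, the right side of (8) is at most one for all $n\ge e^{C\sqrt p}$, with a larger $C$. This gives the upper bound.

For the lower bound, apply Theorem 2.3 to the model of Section 3.1, with $M_p=\Phi$ and fixed admissible $\tau$, $h$ and $\eta$. These problems satisfy (C1)–(C3) with one absolute constant $K$. At $n=\lfloor e^{c_0\sqrt p}\rfloor-1$ and for large $p$, we have $\mathrm E|\mathbf z_{n+1}|^2\ge c_0^2p/2$, whereas $\operatorname{tr}\Gamma_n\le Cp/n$. ∎

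### Appendix 5. Proof of Theorem 2.4

The condition on $n$ lets us take $\delta$ smaller than any given constant depending on $K$. Since $n=\ell^2\delta^{-8}$ and $\ell\ge1$,
$$\sum_{i=0}^{L-1}n_i\le\delta n+\frac{\delta n}{1-\delta}+L\le4\delta n.$$
So $n_L\ge(1-4\delta)n>0$, and the procedure is well defined.

Write $t_m=\operatorname{tr}\Gamma_m$. Since $\Gamma_m^{-1}\succeq(m/n)\Gamma_n^{-1}$ for $m\le n$, and $\|\Sigma_1\|\ge K^{-1}$,
$$t_m\le(n/m)t_n\quad(1\le m\le n),\qquad t_n\ge c/n.\tag{A11}$$

(i) *Localisation.* Let $\lambda=\ell\delta^{-3/2}$, so that $\lambda$ times the step size is $\delta^{3/2}$. Consider coordinate $j$ during the first stage. If $z_{js}\ge\delta/2$, then (A5) and Hoeffding's lemma give
$$\mathrm E(e^{\lambda z_{j,s+1}}\mid\mathcal F_s)\le e^{\lambda z_{js}}\exp(-2c\delta^{5/2}+\delta^3/8)\le e^{\lambda z_{js}}\exp(-c\delta^{5/2}).$$
Otherwise, $e^{\lambda z_{j,s+1}}\le e^{\lambda\delta/2+1}$. Iterating from $\mathrm Ee^{\lambda z_{j1}}\le e^{K\lambda^2/2}$ gives
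$$\mathrm Ee^{\lambda z_{j,n_0+1}}\le\exp(K\ell^2\delta^{-3}/2-c\ell^2\delta^{-9/2})+ne^{\lambda\delta/2+1}\le1+ne^{\lambda\delta/2+1}.$$
The same bound holds for $-z_{j,n_0+1}$. By Markov's inequality, the event $\mathcal E=\{|\mathbf u_1-\boldsymbol\theta|_\infty\le\delta\}$ satisfies
$$\mathrm P(\mathcal E^c)\le2p(1+en)\exp\{-\ell/(2\sqrt\delta)\}\le(np)^{-8}.$$

We always have $|\hat{\boldsymbol\theta}-\boldsymbol\theta|\le|\mathbf z_1|+n\sqrt p$, and $\mathrm E|\mathbf z_1|^4\le Cp^2$. The Cauchy–Schwarz inequality and (A11) give
$$\mathrm E(|\hat{\boldsymbol\theta}-\boldsymbol\theta|^21_{\mathcal E^c})\le Cn^{-2}\le C\delta t_n.\tag{A12}$$

(ii) *One correction.* Put $\mathbf v_i=\mathbf u_i-\boldsymbol\theta$ and $r_i=\{\mathrm E(|\mathbf v_i|^21_{\mathcal E})\}^{1/2}$. Let $\bar{\boldsymbol\xi}_i=\bar{\mathbf y}_i-\mathbf m(\mathbf v_i)$. On $\mathcal E$, we have $|\mathbf v_i|_\infty\le2\delta$, and $\Pi$ does not increase the distance to $\boldsymbol\theta$. Since $J=HD$, the error in (12) before projection is
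$$\Gamma_{n_i}(\Sigma_1^{-1}\mathbf z_1-n_iH\bar{\boldsymbol\xi}_i)-n_i\Gamma_{n_i}H\{\mathbf m(\mathbf v_i)-\boldsymbol\alpha-D\mathbf v_i\}.$$
By (C3) and $\|n_i\Gamma_{n_i}\|\le C$, the second term has norm at most $C\delta|\mathbf v_i|$ on $\mathcal E$.

For the first term, condition on $\boldsymbol\theta$ and the earlier batches. This determines $\mathcal E$, $\mathbf z_1$ and $\mathbf v_i$. The vector $n_iH\bar{\boldsymbol\xi}_i$ then has mean zero, and on $\mathcal E$ its covariance is at most $(1+C\delta)n_iJ$. The second moment of the first term, restricted to $\mathcal E$, is therefore at most
$$\operatorname{tr}\big[\Gamma_{n_i}\{\Sigma_1^{-1}+(1+C\delta)n_iJ\}\Gamma_{n_i}\big]\le(1+C\delta)t_{n_i}.$$
Minkowski's inequality gives
$$r_{i+1}\le(1+C\delta)\,t_{n_i}^{1/2}+C\delta r_i.\tag{A13}$$

(iii) *Iteration.* By (A11), $t_{n_i}\le\delta^{-(L-i)}t_n$ for $1\le i<L$, and $t_{n_L}\le t_n/(1-4\delta)$. Also $r_1\le\delta\sqrt p$. Iterating (A13),
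$$r_{L+1}\le(1+C\delta)\,t_n^{1/2}\sum_{s\ge0}(C\sqrt\delta)^s+(C\delta)^L\delta\sqrt p.$$
For small $\delta$, $(C\delta)^L\le e^{-\ell}=(np)^{-1}$. By (A11), the last term is then at most $C\delta t_n^{1/2}$. Hence $r_{L+1}^2\le(1+C\sqrt\delta)t_n$. Adding (A12) and substituting $\sqrt\delta=(\ell^2/n)^{1/16}$ proves (13). ∎
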